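# Hard Constraints and Cover Times in the Performance of Augmented Primal-Dual Methods, with Application to Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—For equality-constrained quadratic programs with uniform parameters, the $\mathcal H_2$ norm of the augmented primal-dual method is known in closed form, and a large augmentation gain can make it independent of network size. We determine what replaces this formula when the cost is only strongly convex and inequality constraints are enforced by projection. We assume Slater's condition, uniform time constants, white noise in the primal equation only, and a gain above a threshold that does not depend on the network. We first reduce the steady-state error to a static Gibbs measure. For consensus problems with one scalar variable per agent, we then find the worst-case error over all local costs and constraints, up to universal constants, on every connected graph. Sign constraints attain it up to a constant factor. On unweighted graphs of bounded average degree, this error is independent of network size if and only if the gain is at least of the order of the convexity modulus times the cover time of the random walk. For frequency control, we exhibit trees on which the quadratic formula stays bounded while the constrained cost grows at least like $n^{1/4}$. When the noise enters through measured data, a two-layer controller restores the quadratic bound.

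## I. INTRODUCTION

Primal-dual methods seek a saddle point of a Lagrangian by descending in the decision variables and ascending in the multipliers [3]. If the cost is separable and the constraints follow a graph, each agent needs to communicate only with its neighbors. The methods can then be run continuously as distributed controllers, and their response to persistent noise becomes a design criterion.

Simpson-Porco, Poolla, Monshizadeh and Dörfler [1], [2] computed this response for quadratic costs with Hessian $qI_n$ and constraints $Sx=b$. With augmentation gain $\rho$, primal time constant $\tau_1$ and primal noise of strength $b_1$, the squared $\mathcal H_2$ norm is

$$\frac{b_1^2}{4\tau_1}\,d,\qquad d=\sum_{i=1}^n\frac{q}{q+\rho\sigma_i^2},\tag{1}$$

where $\sigma_i^2$ are the eigenvalues of $S^\top S$. They expected this to be an optimistic estimate, and left general convex costs and inequality constraints as an open problem. How much performance do hard constraints cost, and how much gain is needed to recover it?

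### A. Frequency Controllers and Noise-Induced Bias

Primal-dual frequency controllers use local copies of a marginal price to share reserve generation among the buses of a power network [4]. Formula (1) shows that enough gain makes their noise cost independent of the number of buses [1], [5]. Related linear theories express the performance of noisy consensus through Laplacian spectra [6] and hitting times [7]. For nonquadratic costs, an $L_2$-gain bound appears in [8], and [9] bounds noise amplification using integral quadratic constraints. We know of no matching upper and lower bounds for general networks with hard constraints.

The difficulty is a bias that linearization does not detect. A projection pushes the state in one direction only, and integral action forces all agents to share the resulting offset. The common mean must therefore move until the largest fluctuations in the network fit inside the feasible set. In statistical physics this effect is called entropic repulsion [10]. It differs from the bias studied in [11], which comes from sampling constraint values inside an augmented multiplier.

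The Gibbs measure used below is the target distribution of primal-dual Langevin Monte Carlo [12]. The guarantees of [12] rely on bounded gradient moments and small steps. We need an estimate that allows hard constraints and carries no factor of $n$.

### B. Contributions

Section II fixes the model: Slater's condition holds, time constants are uniform, and only the primal equation is disturbed. In Section III we show that every strongly convex program can be coupled to a reversible diffusion, with an error of order $d$ once $\rho\ge 4\tau_1/(q\tau_2)$, where $\tau_2$ is the dual time constant (Theorem 3.2). Under this gain condition, we determine the performance up to universal constants for conic constraints with vertex at the optimizer (Theorem 3.4). We then obtain our main result, the worst case over all local costs and constraints for scalar consensus on any connected graph (Theorem 3.5). In Section IV we identify the cover time as the critical gain on sparse graphs, and give a two-layer remedy.

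*Notation:* We write $|x|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb 1$ for the vector of ones. The relation $\asymp$ means equality up to universal constant factors.

## II. REVIEW OF PRIMAL-DUAL METHODS AND GAUSSIAN MEASURES

### A. The Projected Primal-Dual Method

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } Sx=b,\tag{2}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and $q$-strongly convex, $q>0$. Inequality constraints are encoded in $\operatorname{dom}f$. We assume Slater's condition: some interior point of $\operatorname{dom}f$ satisfies $Sx=b$. The matrix $S$ may have any rank. For $\rho>0$ and unit white noise $\eta$, the augmented dynamics are

$$\tau_1\dot x\in-\partial f(x)-\rho S^\top(Sx-b)-S^\top\nu+b_1\eta,\qquad \tau_2\dot\nu=Sx-b.\tag{3}$$

Let $(x^*,\nu^*)$ be a KKT pair. We move it to the origin, measure time in units of $\tau_1$, and measure $x$ and $\nu$ in units of $b_1/\sqrt{2\tau_1}$. Then (3) becomes

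$$dx=-(Hx+S^\top\nu)\,dt-d\ell+\sqrt2\,dW,\qquad d\ell\in\partial g(x)\,dt,\qquad d\nu=\kappa Sx\,dt,\tag{4}$$

with $H=qI+\rho S^\top S$ and $\kappa=\tau_1/\tau_2$. Here $g$ is the rescaled version of

$$f(x^*+x)-f(x^*)+\nu^{*\top}Sx-\tfrac q2|x|^2 .$$

It is closed and convex, $g\ge0=g(0)$, and $\operatorname{int}\operatorname{dom}g$ meets $\ker S$. If $f$ is separable, then $g(x)=\sum_ig_i(x_i)$ with $g_i\ge0=g_i(0)$.

We use the following results of Cépa [13], [14]. Equations of the form (4), with Lipschitz drift and additive noise, have a unique continuous strong solution from each initial point with $x_0\in\overline{\operatorname{dom}g}$. The process $\ell$ has locally bounded variation. Two solutions of such equations with the same $g$ satisfy $(x-x')^\top(d\ell-d\ell')\ge0$. If $g$ is replaced by its Moreau envelopes, the corresponding solutions converge in law.

### B. Steady-State Performance

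As in [1], the output power is $\frac q2|x-x^*|^2$. Its long-run average is $\frac{b_1^2}{4\tau_1}J$, where in the units of (4)

$$J=\limsup_{t\to\infty}\frac1t\int_0^t q\,\mathbb E|x_s|^2\,ds .$$

All our bounds hold for every initial point, and also for the $\liminf$. When $g=0$, formula (1) reads $J=d=q\operatorname{Tr}H^{-1}$. We set

$$\theta=\frac{\kappa}{q\rho}=\frac{\tau_1}{q\rho\tau_2}.$$

For fixed $q,\tau_1,\tau_2$, the condition $\theta\le\frac14$ excludes only gains below a constant.

### C. Gaussian Measures

Let $\gamma=\mathcal N(0,H^{-1})$, let $h\sim\gamma$, and let $Z\sim\mathcal N(0,I)$. Write $\mathcal D(\xi)$ for the relative entropy of the law of $\xi$ with respect to $\gamma$. We use three classical facts.

**(G1)** Marginals of log-concave functions are log-concave (Prékopa; see [15]).

**(G2)** If $\xi$ has a log-concave density with respect to $\gamma$, then $\operatorname{Cov}\xi\preceq H^{-1}$ [15]. Moreover, $H^{1/2}\xi$ has the law of $F(Z)$, where $F$ is the gradient of a convex function and $0\prec DF\preceq I$ almost everywhere, with $F$ Lipschitz [16].

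**(G3)** For every such map $F$, the change of variables formula [17] and Gaussian integration by parts give

$$\mathcal D\big(H^{-1/2}F(Z)\big)=\tfrac12\mathbb E|F(Z)-Z|^2+\mathbb E\,\Lambda(DF(Z)),$$

where $\Lambda(A)=\operatorname{Tr}(A-I)-\log\det A$ is convex.

For a convex set $B=-B$ with nonempty interior, define

$$N(B)=n-\mathbb E\big[\,|h|_H^2\;\big|\;h\in B\,\big]\in[0,n].$$

Since $\mathbb E|h|_H^2=n$, this counts the degrees of freedom lost by confining $h$ to $B$. The function $\varphi_B(t)=-\log\gamma(tB)$ is convex by (G1). Differentiating it after the substitution $x\mapsto tx$ gives $N(tB)=-t\varphi_B'(t)$. Hence

$$N(tB)\le\frac{t}{t-s}\big(\varphi_B(s)-\varphi_B(t)\big),\qquad 0<s<t.\tag{5}$$

## III. PERFORMANCE OF CONSTRAINED PRIMAL-DUAL METHODS

We compare (4) with a system whose multiplier is frozen. Consider the probability measure

$$\pi(dx)\propto e^{-g(x)-\lambda^\top Sx}\,\gamma(dx).$$

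Its log-normalizer is smooth and convex in $\lambda$. It is also coercive on $\operatorname{range}S$, because $g$ is bounded on a ball centered in $\ker S$. Choose $\lambda$ to be a minimizer. Then the mean $\bar x$ of $\pi$ satisfies $S\bar x=0$. Set

$$\beta=q|\bar x|^2,\qquad J_\pi=q\,\mathbb E_\pi|x|^2 .$$

By (G2), $\beta\le J_\pi\le\beta+d$. Let $X$ solve

$$dX=-(HX+S^\top\lambda)\,dt-d\ell'+\sqrt2\,dW,\qquad d\ell'\in\partial g(X)\,dt,$$

with the same $W$ as in (4), and with $X_0\sim\pi$ independent of $W$.

**Lemma 3.1 (Decay of Correlations):** The process $X$ is stationary and reversible, and $\Gamma(t)=\mathbb E(X_0-\bar x)^\top H(X_t-\bar x)$ satisfies $0\le\Gamma(t)\le\operatorname{Tr}e^{-tH}$.

*Proof:* We prove this for arbitrary $\lambda$. Suppose first that $g$ is smooth with bounded Hessian, in which case stationarity and reversibility are classical. The Jacobian $\Phi(t)=\partial X_t/\partial X_0$ solves $\dot\Phi=-(H+\nabla^2g(X_t))\Phi$, so

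$$\tfrac{d}{dt}\|\Phi\|_F^2\le-2\|H^{1/2}\Phi\|_F^2 .$$

The logarithmic derivative of a $j$-dimensional volume transported by $\Phi$ is minus the trace of $H+\nabla^2g$ on a $j$-dimensional subspace. That trace is at least the sum of the $j$ smallest eigenvalues of $H$. Thus, for each $j$, the product of the $j$ largest singular values of $\Phi(t)$ is at most the corresponding product for $e^{-tH}$. This weak log-majorization implies $\|\Phi(t)\|_F^2\le\operatorname{Tr}e^{-2tH}$ [18, Ch. II]. (A trace estimate of this kind is also used in [19].)

Let $u_t(x)=\mathbb E[X_t\mid X_0=x]-\bar x$, so that $Du_t=\mathbb E[\Phi(t)\mid X_0]$. Reversibility gives $\Gamma(2t)=\mathbb E_\pi|u_t|_H^2$. This quantity tends to zero and has derivative $-2\mathbb E_\pi\|H^{1/2}Du_t\|_F^2$. By Jensen's inequality,

$$\Gamma(2t)\le2\int_t^\infty\mathbb E\|H^{1/2}\Phi(s)\|_F^2\,ds\le\mathbb E\|\Phi(t)\|_F^2\le\operatorname{Tr}e^{-2tH}.$$

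Mollification extends the conclusions to $g$ with Lipschitz gradient, and hence to the Moreau envelopes of a general $g$. Their Gibbs densities converge pointwise to that of $\pi$ under a common Gaussian majorant. Together with convergence of the solutions, this gives convergence of the finite-dimensional laws of the stationary processes and of their second moments. The conclusions pass to the limit. □

**Theorem 3.2 (Reduction to a Gibbs Measure):** For every program (2) and every $\theta>0$,

$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|x_s-X_s|_H^2\,ds\le(2\theta+\theta^2)\,d.\tag{6}$$

In particular, if $\theta\le\frac14$, then

$$\big|\sqrt J-\sqrt{J_\pi}\big|\le\tfrac34\sqrt d,\qquad \tfrac12\beta-d\le J\le4(\beta+d).\tag{7}$$

*Proof:* We correct the frozen multiplier with a solution of the Poisson equation, as in [20]. By monotonicity, $u_t$ is $e^{-qt}$-Lipschitz, and it has zero $\pi$-mean. So $\chi=\int_0^\infty u_t\,dt$ is well defined and Lipschitz. Write $\chi_t=\chi(X_t)$. The Markov property shows that

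$$M_t=\chi_t-\chi_0+\int_0^t(X_s-\bar x)\,ds$$

is a continuous square-integrable martingale with stationary increments. Therefore $\mathbb E|M_t|_H^2/t$ is constant. Letting $t\to\infty$ identifies the constant as $2\int_0^\infty\Gamma$. Lemma 3.1 now gives

$$\mathbb E|M_t|_H^2\le\frac{2td}{q},\qquad \mathbb E|\chi_t|_H^2=\int_0^\infty\!\!\int_0^\infty\Gamma(s+s')\,ds\,ds'\le\operatorname{Tr}H^{-2}\le\frac d{q^2}.\tag{8}$$

Set $e=x-X$ and $\omega=\nu-\lambda+\kappa S\chi_t$. Since $S\bar x=0$,

$$de=(-He-S^\top\omega+\kappa S^\top S\chi_t)\,dt-(d\ell-d\ell'),\qquad d\omega=\kappa Se\,dt+\kappa S\,dM .$$

Apply Itô's formula to $V=\frac12|e|^2+\frac1{2\kappa}|\omega|^2$. The terms $\omega^\top Se$ cancel, and the term in $d\ell-d\ell'$ is nonpositive. Using $\kappa S^\top S\preceq\theta qH$ and Young's inequality, we obtain

$$dV\le\Big(-\tfrac12|e|_H^2+\tfrac12\theta^2q^2|\chi_t|_H^2\Big)dt+\tfrac12\theta q\operatorname{Tr}\big(H\,d\langle M\rangle\big)+\omega^\top S\,dM .$$

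Localize the last term, take expectations, and use $V\ge0$ and (8). This gives

$$\int_0^t\mathbb E|e|_H^2\,ds\le2\,\mathbb EV_0+(2\theta+\theta^2)\,d\,t,$$

which is (6). Since $q|e|^2\le|e|_H^2$, the triangle inequality in $L^2$ gives (7). □

No smoothness constant, Slater margin or explicit factor of $n$ appears in (6). Up to constants and an error of order $d$, the performance is the bias $\beta$ of a static measure. It remains to compute this bias.

### A. Performance under Conic Constraints

For a random vector $\xi$ with $S\,\mathbb E\xi=0$, define

$$\mathcal F(\xi)=\mathbb Eg(\xi)+\tfrac q2|\mathbb E\xi|^2+\mathcal D(\xi-\mathbb E\xi).\tag{9}$$

This differs by a constant from the relative entropy of $\xi$ with respect to $\pi$. Hence $\pi$ minimizes $\mathcal F$, and its value is finite. In the rest of this section, $X$ denotes a random vector with law $\pi$.

**Lemma 3.3 (Upper Bound on the Bias):** Let $a\in\ker S$, let $B=-B$ be convex with nonempty interior, and let $Y\sim\gamma(\cdot\mid B)$. Then $Y$ can be coupled with $h$ so that $\mathbb E|h-Y|_H^2\le N(B)$. Moreover,

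$$\beta\le q|a|^2+2\big(\mathbb Eg(a+Y)-g(\bar x)\big)+5N(B).\tag{10}$$

*Proof:* Using (G2), realize

$$X-\bar x=H^{-1/2}T(Z),\qquad Y=H^{-1/2}U(Z),\qquad h=H^{-1/2}Z .$$

Put $A_1=DT(Z)$, $A_2=DU(Z)$ and $N'=\mathbb E\operatorname{Tr}(I-A_2)$. The vector $Z-U$ is centered, so the Gaussian Poincaré inequality gives

$$\mathbb E|Z-U|^2\le\mathbb E\|I-A_2\|_F^2\le N'.$$

Integration by parts gives $N(B)=n-\mathbb E|U|^2=2N'-\mathbb E|Z-U|^2\ge N'$. This proves the coupling statement.

We test (9) with the displacement midpoint $\xi=\frac12(X+a+Y)$. Let $A=\frac12(A_1+A_2)$. Convexity of $\Lambda$ gives

$$\Lambda(A)-\Lambda(A_1)\le\operatorname{Tr}\big[(I-A^{-1})(A_2-A)\big]=\operatorname{Tr}(I+A_2)-\operatorname{Tr}(A+A^{-1}A_2).$$

Expanding $\|A^{1/2}-A^{-1/2}A_2^{1/2}\|_F^2\ge0$ shows that

$$\operatorname{Tr}(A+A^{-1}A_2)\ge2\operatorname{Tr}A_2^{1/2}\ge2\operatorname{Tr}A_2 .$$

Thus $\Lambda(A)\le\Lambda(A_1)+\operatorname{Tr}(I-A_2)$. Also,

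$$\tfrac12\big|\tfrac12(T+U)-Z\big|^2\le\tfrac12|T-Z|^2+\tfrac14|U-Z|^2 .$$

By (G3), $\mathcal D(\xi-\mathbb E\xi)\le\mathcal D(X-\bar x)+\frac54N(B)$. The other two terms of (9) are convex, so

$$0\le\mathcal F(\xi)-\mathcal F(X)\le\tfrac12\big(\mathbb Eg(a+Y)-\mathbb Eg(X)\big)+\tfrac14\big(q|a|^2-\beta\big)+\tfrac54N(B).$$

Finally, $\mathbb Eg(X)\ge g(\bar x)$ by Jensen's inequality. □

Ordinary displacement convexity would leave the larger quantity $-\log\gamma(B)$ in (10). The bound with $N(B)$ admits a converse, which we now prove.

**Theorem 3.4 (Performance under Conic Constraints):** Let $g$ be the indicator function of a closed convex cone $\mathcal C$ whose interior meets $\ker S$. Define $B_a=(\mathcal C-a)\cap(a-\mathcal C)$ and

$$\Psi(\mathcal C)=\inf_{a\in\ker S\,\cap\,\operatorname{int}\mathcal C}\big\{q|a|^2+N(B_a)\big\}.$$

Then $\frac1{11}\Psi(\mathcal C)\le\beta\le5\Psi(\mathcal C)$. If $\theta\le\frac14$, then $J\ge\frac1{16}\max\{\beta,d\}$, and consequently $J\asymp d+\Psi(\mathcal C)$.

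*Proof:* The upper bound on $\beta$ is (10) with $B=B_a$.

For the lower bound, note that $\bar x\in\operatorname{int}\mathcal C$. Put $\mathcal K=\mathcal C-\bar x$, $B=B_{\bar x}=\mathcal K\cap(-\mathcal K)$ and $D_1=\mathcal D(X-\bar x)$. If $\xi$ is centered with values in $t\mathcal K$, then $t\bar x+\xi\in\mathcal C$. Minimality of $\pi$ in (9) therefore gives

$$\mathcal D(\xi)\ge D_1-\tfrac12(t^2-1)\beta.\tag{11}$$

Taking $\xi\sim\gamma(\cdot\mid2B)$ yields $\varphi_B(2)\ge D_1-\frac32\beta$.

Next we symmetrize, adapting the argument of Milman and Pajor [21] to Gaussian measure (compare [22]). The density of $X-\bar x$ with respect to $\gamma$ is $p(x)=e^{D_1+w^\top x}\mathbf 1_{\mathcal K}(x)$ for some vector $w$. The constant equals $D_1$ because the law is centered. Let $\xi_1,\xi_2$ be independent copies of $X-\bar x$. Then $\xi=(\xi_1+\xi_2)/\sqrt2$ is centered and lies in $\sqrt2\,\mathcal K$. Its density with respect to $\gamma$ is

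$$r(u)=\int p\Big(\frac{u+v}{\sqrt2}\Big)\,p\Big(\frac{u-v}{\sqrt2}\Big)\,\gamma(dv),$$

which is log-concave by (G1). By (11) and Jensen's inequality,

$$D_1-\tfrac12\beta\le\mathbb E\log r(\xi)\le\log r(0)=2D_1-\varphi_B(\sqrt2).$$

Hence $\varphi_B(\sqrt2)-\varphi_B(2)\le2\beta$, and (5) gives $N(2B)\le4\beta/(2-\sqrt2)\le7\beta$. Since $2B=B_{2\bar x}$, the choice $a=2\bar x$ shows that $\Psi(\mathcal C)\le11\beta$.

It remains to bound $J$ from below. Because $\mathcal C$ is a cone, the integral

$$t^n\int_{\mathcal C}\exp\big(-\tfrac12t^2|x|_H^2-t\lambda^\top Sx\big)\,dx$$

does not depend on $t>0$. Differentiating at $t=1$ gives $\mathbb E|X|_H^2=n$. With $\Sigma=\operatorname{Cov}X\preceq H^{-1}$, it follows that

$$\beta=\operatorname{Tr}H(H^{-1}-\Sigma)\ge d-q\operatorname{Tr}\Sigma .$$

Thus $J_\pi\ge\max\{\beta,d\}$, and (7) gives $\sqrt J\ge\frac14\sqrt{J_\pi}$. The upper bound on $J$ also follows from (7). □

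### B. Worst-Case Performance on Networks

Now let $\ker S=\operatorname{span}\{\mathbb 1\}$. This holds when $S^\top$ is the incidence matrix of a connected graph with arbitrary positive weights. In that case $h$ is the massive Gaussian free field of the graph. Define

$$\Psi_\varepsilon=nq\varepsilon^2+N\big([-\varepsilon,\varepsilon]^n\big),\qquad\Psi=\inf_{\varepsilon>0}\Psi_\varepsilon .$$

Let $J_+$ be the performance when $g$ is the indicator function of $\mathbb R_+^n$.

**Theorem 3.5 (Worst-Case Network Performance):** Suppose that $\ker S=\operatorname{span}\{\mathbb 1\}$, $b=0$ and $\theta\le\frac14$. Let the supremum below range over all costs $f(x)=\sum_if_i(x_i)$ whose scalar components are closed and $q$-strongly convex, with domains sharing an interior point. Then $d\le\Psi$ and

$$\boxed{\ \frac{\Psi}{176}\le J_+\le\sup_fJ\le24\,\Psi\ }\tag{12}$$

*Proof:* Fix $\varepsilon$, let $B=[-\varepsilon,\varepsilon]^n$, and let $Y\sim\gamma(\cdot\mid B)$ have covariance $\Sigma$. Then $\Sigma\preceq H^{-1}$ and $\operatorname{Tr}\Sigma\le n\varepsilon^2$, so

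$$N(B)=\operatorname{Tr}H(H^{-1}-\Sigma)\ge d-nq\varepsilon^2 .$$

This proves $d\le\Psi$.

For any admissible $f$ we have $\bar x=\delta\mathbb 1$, and by reflection we may assume $\delta\ge0$. If $\delta\le2\varepsilon$, then $\beta\le4\Psi_\varepsilon$. Otherwise take $a=\varepsilon\mathbb 1$, so that $a+Y\in[0,\delta]^n$. Each $g_i$ is nondecreasing on $[0,\infty)$, whence $g(a+Y)\le g(\bar x)<\infty$. Now (10) gives $\beta\le5\Psi_\varepsilon$. In either case, (7) yields $J\le24\Psi_\varepsilon$.

For the lower bound, note that $\Psi(\mathbb R^n_+)=\Psi$ and apply Theorem 3.4. □

The quantity $\Psi$ takes the place of $d$ in (1). Its first term is the cost of shifting every agent by $\varepsilon$. Its second term is the cost of fitting the fluctuations into the room this creates. A similar balance governs contraction rates for Gaussian process priors [23]. Up to a universal factor, no combination of kinks, heterogeneous curvatures and local limits is worse than a sign constraint at the optimizer.

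## IV. APPLICATION TO DISTRIBUTED OPTIMAL FREQUENCY REGULATION

We now evaluate (12) for a frequency controller and determine the gain it needs.

### A. Regulation with Upward Reserves

Consider the regulation problem of [1] with nominal injections $P^*$, when reserves are used only to cover a deficit:

$$\text{minimize }\sum_i\tfrac k2p_i^2\quad\text{subject to }\mathbb 1^\top(P^*+p)\ge0 .$$

The multiplier is a nonnegative price. Each bus holds a copy $\mu_i$ and supplies $p_i=\mu_i/k$. Let $E$ be the incidence matrix of a connected, simple, unweighted communication graph with edge set $\mathcal E$, and let $L=EE^\top$. The distributed dual problem is

$$\text{minimize }\sum_i\Big(\frac{\mu_i^2}{2k}+P_i^*\mu_i\Big)\quad\text{subject to }E^\top\mu=0,\ \ \mu\ge0 .$$

This has the form (2) with $q=1/k$ and $S=E^\top$. With noisy measurements of $P^*$, the dynamics (3) are the augmented controller of [1] with the prices projected onto $\mu\ge0$.

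Suppose the grid is nominally balanced, so that $\mathbb 1^\top P^*=0$. Then $\mu^*=0$, $E\nu^*=-P^*$, and $g$ is the indicator function of $\mathbb R^n_+$. The output power is the generation cost $\sum_i\frac k2p_i^2$, and its long-run average is $\frac{b_1^2}{4\tau_1}J_+$. This operating point is therefore a worst case, up to the constants in (12).

### B. Performance and the Cover Time

Let $\Delta=2|\mathcal E|/n$ be the average degree and $R$ the largest effective resistance between two nodes. Let $t_{\rm cov}$ be the expected time for a simple random walk to visit every node, from the worst starting point. For $\zeta\sim\mathcal N(0,L^+)$, where $L^+$ is the pseudoinverse, put $m=\mathbb E\max_i\zeta_i$. Ding, Lee and Peres [24, Thm. 1.1] proved that

$$t_{\rm cov}\asymp|\mathcal E|\,m^2.\tag{13}$$

Their field is pinned at one node, which does not change $m$.

**Theorem 4.1 (Cover-Time Bounds):** There are universal constants $c_0,C_0>0$ such that, for every connected simple graph with $n\ge2$ and all parameters with $\theta\le\frac14$,

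$$c_0\min\Big\{n,\ \Big(\frac{nqR}{\Delta\rho}\Big)^{1/2}+\Big(\frac{q\,t_{\rm cov}}{\Delta^2\rho}\Big)^{1/3}\Big\}\le J_+\le C_0\Big(1+\frac{q\,t_{\rm cov}}{\Delta\rho}\Big).$$

The upper bound holds for every cost allowed in Theorem 3.5.

*Proof:* By (12), it suffices to bound $\Psi$. Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$, so that $\mathbb E\operatorname{osc}\zeta=2m$.

*Upper bound.* The average of the entries of $h$ has variance $1/(nq)$, and the component of $h$ orthogonal to $\mathbb 1$ has covariance at most $L^+/\rho$. Convexity of $\operatorname{osc}$ gives

$$\mathbb E\|h\|_\infty\le(nq)^{-1/2}+2m/\sqrt\rho .$$

For $\varepsilon=2\,\mathbb E\|h\|_\infty$, the cube $B=[-\varepsilon,\varepsilon]^n$ has $\gamma(B)\ge\frac12$. By (5), $N(2B)\le2\log2$. Thus $\Psi\le\Psi_{2\varepsilon}\le34+128\,nqm^2/\rho$, and (13) applies.

*Lower bound.* We need only consider $\varepsilon$ with $\Psi_\varepsilon\le n/2$. Recall that $1\le d\le\Psi_\varepsilon$. Jensen's inequality gives $d\ge nq/(q+\rho\Delta)$. Hence $\rho\Delta\ge q$ and

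$$nq/\rho\le2\Delta\Psi_\varepsilon.\tag{14}$$

Let $Y$ and $\Sigma$ be as in the proof of Theorem 3.5. The matrix $G=I-\rho L^{1/2}\Sigma L^{1/2}$ is positive semidefinite, and

$$\operatorname{Tr}G=N([-\varepsilon,\varepsilon]^n)+q\operatorname{Tr}\Sigma\le\Psi_\varepsilon.\tag{15}$$

We first bound $R$. Choose nodes $u,v$ at resistance $R$, and let $\psi$ be the voltage with $L\psi=e_v-e_u$ and $\psi_u=0$. Then $0\le\psi\le\psi_v=R$, and $\psi$ changes by at most one along each edge.

For $t\in[0,R]$, the vector $L\min(\psi,t)+e_u$ is a probability vector. Indeed, truncation preserves the inequality $(L\psi)_i\ge0$ for $i\ne u$, the entry at $u$ is at least $1+(L\psi)_u=0$, and the entries sum to one. Consequently the slices $\psi^{s,t}=\min(\psi,t)-\min(\psi,s)$ satisfy $\|L\psi^{s,t}\|_1\le2$.

Let $w=2+8\rho\varepsilon^2$ and $[s,s+w]\subset[0,R]$. Along every edge where $\psi^{s+1,s+w-1}$ varies, $\psi^{s,s+w}$ has the same increment as $\psi$. Therefore

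$$|\psi^{s,s+w}|_L^2\ge(\psi^{s+1,s+w-1})^\top L\psi=w-2 .$$

Since $\|Y\|_\infty\le\varepsilon$, the unit vector $z$ proportional to $L^{1/2}\psi^{s,s+w}$ satisfies

$$z^\top Gz\ge1-\frac{4\rho\varepsilon^2}{w-2}=\frac12 .$$

The interval $[0,R]$ contains $\lfloor R/(w+1)\rfloor$ intervals of length $w$ separated by unit gaps. Their slices vary on disjoint sets of edges, so the vectors $z$ are orthonormal. By (15), there are at most $2\Psi_\varepsilon$ of them. Hence $R\le3\Psi_\varepsilon(3+8\rho\varepsilon^2)$, and (14) gives

$$nqR/\rho\le42\,\Delta\Psi_\varepsilon^2.\tag{16}$$

We next bound $m$. Couple $\zeta=(L^+)^{1/2}Z$ with $h=H^{-1/2}Z$ and $Y$ as in Lemma 3.3. Then $\rho\,\mathbb E|h-Y|_L^2\le\Psi_\varepsilon$, and

$$\rho\,\mathbb E\big|\zeta/\sqrt\rho-h\big|_L^2=\sum_{\sigma_i\ne0}\Bigg(1-\sqrt{\frac{\rho\sigma_i^2}{q+\rho\sigma_i^2}}\Bigg)^2\le d\le\Psi_\varepsilon .$$

Every vector satisfies $\operatorname{osc}x\le\sqrt R\,|x|_L$, and $\operatorname{osc}Y\le2\varepsilon$. It follows that

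$$m/\sqrt\rho\le\varepsilon+\sqrt{R\Psi_\varepsilon/\rho}.$$

With (16), this gives $nqm^2/\rho\le86\,\Delta\Psi_\varepsilon^3$. Combining this with (13) and (16) completes the proof. □

**Corollary 4.2 (Critical Gain):** Consider a sequence of connected simple graphs with $n\to\infty$ and bounded average degree, and parameters with $\theta\le\frac14$. The following are equivalent:

(i) $J_+$ is bounded;

(ii) $J$ is bounded uniformly over the costs of Theorem 3.5;

(iii) $\rho/(q\,t_{\rm cov})$ is bounded away from zero.

*Proof:* The lower bound of Theorem 4.1 shows that (i) implies (iii). The upper bound shows that (iii) implies (ii), which contains (i). □

The corollary covers all trees, the communication graphs used in [1]. Without constraints, the gain $\rho=q\sum_{\sigma_i\ne0}\sigma_i^{-2}$ already gives $d\le2$. This sum equals $\frac1n\sum_{i<j}R_{ij}$, where $R_{ij}$ is the effective resistance, so it measures an average. The cover time instead measures an extreme, and the two can be far apart.

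On a star, $\rho=qn$ gives $d\le2$. However, every connected graph has $t_{\rm cov}\ge(1-o(1))\,n\log n$ [25]. Thus no family of bounded average degree keeps $J_+$ bounded with a gain of order $qn$.

The gap can be polynomial. Attach a path of $\lceil\sqrt n\,\rceil$ edges to the center of a star, with $n$ nodes in total. Then $\sum_{i<j}R_{ij}=O(n^2)$, while $R\ge\sqrt n$. For fixed $q,\tau_1,\tau_2$ and $\rho=qn$, formula (1) stays bounded, whereas Theorem 4.1 gives $J_+\ge c\,n^{1/4}$ for some $c>0$ and all large $n$.

### C. A Two-Layer Controller

The loss arises because white noise reaches the projection directly. Suppose that $f(x)=\frac q2|x|^2+c^\top x+g_0(x)$, with $g_0$ closed and convex, and that noise enters only through the measurement of $c$, as in Section IV-A. We can then place a linear layer first.

**Proposition 4.3 (Two-Layer Performance):** Let $\hat x$ be the primal state of (3) with $g_0$ omitted. Let $x$ be the primal state of a noise-free copy of (3) with cost $\frac q2|x-\hat x(t)|^2+g_0(x)$. Then the performance of $x$ satisfies $J\le d$, for every $\theta>0$ and every $g_0$ satisfying Slater's condition.

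*Proof:* The optimizer $\hat x^*$ of the first layer satisfies $q\hat x^*+c\in\operatorname{range}S^\top$. Thus $\frac q2|x-\hat x^*|^2+g_0(x)$ differs from $f$ by a constant on $\{Sx=b\}$, and it has a KKT pair $(x^*,\nu^\circ)$. As in the $L_2$-gain analysis of [8], the function $V=\frac{\tau_1}2|x-x^*|^2+\frac{\tau_2}2|\nu-\nu^\circ|^2$ satisfies

$$\dot V\le-q|x-x^*|^2+q(\hat x-\hat x^*)^\top(x-x^*)\le-\tfrac q2|x-x^*|^2+\tfrac q2|\hat x-\hat x^*|^2 .$$

Average over time and apply (1) to the first layer. □

Both layers use the original communication graph. The price is twice as many states and messages, and an additional lag.

## V. CONCLUSIONS

For primal noise, uniform time constants and $\rho\ge4\tau_1/(q\tau_2)$, we have determined the worst-case performance of the augmented primal-dual method, up to universal constants, over all strongly convex scalar consensus problems satisfying Slater's condition. Hard constraints replace the spectral sum $d$ by the Gaussian quantity $\Psi$. On graphs of bounded average degree, the cover time sets the gain needed for size-independent performance. This limit belongs to the projected method, and a second layer removes it when the noise comes from measured data.

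Several questions remain. We have not treated noise in the dual equation, and the coupling bound (6) deteriorates when $\theta$ is large. Our lower bounds use constraints that are active with zero multiplier. For other instances Theorem 3.2 still applies, but we give only upper bounds on $\beta$. It would also be useful to find the worst case for agents with vector variables.
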